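\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\myparagraph}[1]{\medskip\noindent{\boldmath\bfseries #1}}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newcommand{\bt}{B$^+$-tree}
\newcommand{\Update}{\textup{\textsc{Update}}}
\newcommand{\Pack}{\textup{\textsc{Pack}}}
\newcommand{\ch}{\mathit{children}}

\title{Guarded Runs: A Short Proof of the Batch-Update Bounds\\ for Parallel \bt{}s}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \bt{} supports an update in $O(\log_B n)$ I/Os. Men, Gu, Sun, and Xu recently
bounded the work, I/O cost, and span of parallel batch updates on this tree.
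Their proof uses one algorithm for insertion and another for deletion. The
second reinserts orphaned subtrees height by height and needs an amortized
analysis.

We give a simpler proof for the same tree, using one recursion in which no node
ever underflows. With binary fork-join parallelism and a tall ideal cache, it
applies a sorted batch of $m$ insertions and deletions in $O(Bm\log_B n)$ work,
$O(m\log_B n)$ I/Os, and $O(\log_B n\log(m+B))$ span, deterministically and in
the worst case. This implies the bounds of Men et al., whose analysis counts the
initial sort in work and I/O but not in span. The span bounds also hold with the
sort counted. For that last statement, insertion into a tree of fewer than
$\log m$ entries uses randomization and test-and-set.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \bt{}~\cite{BM72} stores an ordered set in nodes of $\Theta(B)$ keys, where
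$B$ is the size of a memory block. Because every node below the root has at least
$B$ children, a search among $n$ entries reads $O(\log_B n)$ blocks. This paper
is about preserving that lower bound on node size when many updates arrive
together.

\myparagraph{Batch-Parallel Updates.}
A batch-parallel tree receives $m$ updates at once and applies them in a single
parallel computation. Men, Gu, Sun, and Xu~\cite[Thms.~3.1 and~3.3]{MGSX26} give
the following bounds for the PaB-tree, a \bt{} with node sizes in $[B,4B)$.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Work & I/O cost & Span\\
\midrule
Insertion & $O(Bm\log_B(m+n))$ & $O(m\log_B(m+n))$ & $O(\log n\log(m+B))$\\
Deletion & $O(Bm\log_B n)$ amortized & $O(m\log_B n)$ amortized & $O(\log^2 n\log(m+B))$\\
\bottomrule
\end{tabular}
\end{center}

\myparagraph{The Challenge of Underflow.}
A node with too many children can be cut into pieces. A node with too few needs
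children from elsewhere, and the batch may have emptied all of its siblings. Men
et al.\ dissolve such a node, collect the surviving subtrees, and run one more
batch insertion for each height. They pay for these insertions by charging
earlier deletions. Other solutions pipeline the repairs, or split the tree and
join pieces of unequal height (Sec.~\ref{sec:related}). In each case the proof
must analyze a repair mechanism.

We therefore ask: \emph{can the subproblems be chosen so that no underflow is
left to repair?} They can, and insertion and deletion then have one algorithm
and one proof.

\myparagraph{Approach Overview.}
On the way down, we open each node that receives an update \emph{together with
its two neighbors on the same level}. Each maximal run of opened nodes is one
subproblem. We concatenate the children of the run, update them recursively, and
pack the result into new nodes. Unless the run is a whole level, one of its end
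nodes receives no update. That node alone guarantees at least $B$ items to pack,
which gives correctness (Lem.~\ref{lem:guard}). Each update opens at most three
nodes per level, which gives the cost (Lem.~\ref{lem:size}).

The pattern of recursing, concatenating, and packing comes from the insertion
algorithm of~\cite{MGSX26}. Our change is to recurse on padded runs instead of
single children.

\myparagraph{Results Summary.}
In the model of Sec.~\ref{sec:prelim}, a sorted batch that may mix insertions
and deletions takes $O(Bm\log_B n)$ work, $O(m\log_B n)$ I/Os, and
$O(\log_B n\log(m+B))$ span in the worst case (Thm.~\ref{thm:main}). The only
outside results in the proof are the standard bounds for merging and prefix
sums. There is no reinsertion, join, or amortization, and node sizes may be
confined to the classical range $[B,2B-1]$.

Sorting the batch first yields all the bounds in the table
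(Cor.~\ref{cor:unsorted}). The deletion bounds become worst-case, and the
deletion span drops by a factor of $\log n$. The span analysis
in~\cite{MGSX26} leaves out the sort. Under that accounting our bounds are
deterministic for all $n$ and $m$. They stay deterministic with the sort
included, except for insertion with $n<\log m$, where we use a randomized sort
with test-and-set.

We keep the tree of~\cite{MGSX26} but replace its update procedure. In
particular, we give up its rule that repairs leave siblings alone, and we make
no claim about running time in practice.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is the number of entries in the tree, $m\ge1$ is the batch size,
and $B\ge2$. In cost bounds and their conditions, a logarithm below $1$ is read
as $1$. An \defn{entry} is a key--value pair of $O(1)$ words. A \defn{batch} is
an array of insertions and deletions with distinct keys. Inserting a present key
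replaces its value, and deleting an absent key does nothing.

\myparagraph{Computational Model.}
As in~\cite{MGSX26}, computations use binary fork-join parallelism. The
\defn{work} counts all instructions, and the \defn{span} counts those on a
longest chain of dependencies. Allocating an array is one
instruction~\cite{BFGS20}. The \defn{I/O cost} is the number of block transfers
in the ideal-cache model~\cite{FLPR99}, with blocks of $B$ words and a cache of
$M$ words. We assume a tall cache, $M=\Omega(B^2)$, as does the sorting algorithm
cited in~\cite{MGSX26}.

Prefix sums and the merge of two sorted arrays, on $N$ words in total, take
$O(N)$ work, $O(\lceil N/B\rceil)$ I/Os, and $O(\log N)$ span~\cite{BGS10}. The
same bounds hold for copying or filtering an array.

\myparagraph{\bt{}s.}
Fix a node capacity $b$ with $2B-1\le b=O(B)$, so that $b\ge3$. The PaB-tree has
$b=4B-1$. We define \defn{items} and \defn{forests} together.
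\begin{itemize}
\item An item of height $0$ is an entry.
\item A forest of height $h$ is a sequence of items of height $h$ whose entries,
read from left to right, have increasing keys. The empty forest has height $0$.
\item An item of height $h+1$ is a node whose children form a forest of height
$h$ and length in $[B,b]$.
\end{itemize}
A \bt{} is a root whose children form a forest of length at most $b$, and of
length at least $2$ if they are nodes. An item of height $h$ contains at least
$B^h$ entries, so all items have height at most $\log_B n$.

The \defn{leading key} of an item is its smallest key. A forest $X$ is stored as
its height and an array of $|X|$ items, in which a node is represented by its
leading key and a pointer. Scanning a forest therefore follows no pointers, and
the children of a node occupy $O(1)$ blocks.

\section{Parallel Algorithms}\label{sec:algorithms}

\subsection{Runs and the Packing Primitive}

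\myparagraph{Runs.}
Let $X$ be a forest and $E$ a sorted batch. An update with key $x$ \defn{hits}
the last item of $X$ whose leading key is at most $x$, or the first item if
there is no such item. Mark every hit item and its immediate neighbors in $X$. A
\defn{run} is a maximal interval of marked items. We call $X$ \defn{guarded} if
it begins with $B$ unhit items or ends with $B$ unhit items.

For a run $R$ of nodes, let $E_R$ be the slice of $E$ that hits $R$, and let
$\ch(R)$ be the forest of all children of nodes in $R$. Three properties follow
from the definitions.
\begin{itemize}
\item[(R1)] An update that hits $v\in R$ hits a child of $v$ in $\ch(R)$, since a
node shares its leading key with its first child.
\item[(R2)] If the first item of $R$ is hit, it is the first item of $X$, since a
left neighbor would be marked. The same holds for last items.
\item[(R3)] $1\le|R|\le3|E_R|$, since an update marks at most three items, all in
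one run.
\end{itemize}

\myparagraph{The Packing Primitive.}
Let $Y$ be a forest of length $N$. If $N<B$, then $\Pack(Y)$ is $Y$ itself.
Otherwise, $\Pack(Y)$ consists of $k=\lceil N/b\rceil$ new nodes. Counting from
$0$, node $j$ takes as children the items at positions
$\lfloor jN/k\rfloor,\dots,\lfloor(j+1)N/k\rfloor-1$. This is the
\textsc{Promote} step of~\cite{MGSX26} with a different number of groups.

The new nodes have sizes in $[B,b]$ because $kB\le N\le kb$. The upper bound
holds by the choice of $k$. The lower bound is the assumption $N\ge B$ if $k=1$,
and for $k\ge2$ we have
\[
N\ \ge\ (k-1)(2B-1)+1\ =\ kB+(k-2)(B-1)\ \ge\ kB .
\]
So $\Pack(Y)$ is always a forest with the same entries as $Y$. If $|Y|\ge B$, it
is nonempty and one level higher than $Y$.

\subsection{Batch Updates}

Alg.~\ref{alg:update} is the complete algorithm. The function \Update{} keeps
every item outside the runs and rebuilds the runs in parallel. It writes only to
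fresh memory, so parallel calls do not conflict.

\begin{algorithm}[ht]
\caption{Batch Update}\label{alg:update}
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{}{}
\SetKwFor{ParFor}{parallel-foreach}{do}{}
\SetArgSty{textnormal}
\KwIn{A \bt{} $T$ and a nonempty sorted batch $E$.}
\KwOut{A \bt{} holding the entries of $T$ with $E$ applied.}
$Y\gets\Update(\text{the children of the root of }T,\ E)$\;
\lWhile{$|Y|>b$}{$Y\gets\Pack(Y)$\label{line:grow}}
\Return a root with children $Y$ (if $Y$ is a single node, that node is the root)\;
\BlankLine
\Fn{$\Update(X,E)$}{
  \lIf{$X$ has height $0$}{\Return $X$ with $E$ applied, by merging and filtering}
  \ParFor{run $R$ of $X$}{
    $Y_R\gets\Update(\ch(R),E_R)$\;
  }
  \Return $X$ with each run $R$ replaced by $\Pack(Y_R)$\;
}
\end{algorithm}

For example, let $B=2$ and $b=3$, and delete $5,6,7$ from the forest
\[
\bigl[[1,2]\,[3,4]\bigr]\quad\bigl[[5,6]\,[7,8]\bigr]\quad\bigl[[9,10]\,[11,12]\bigr].
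\]
The middle node is hit, so all three nodes form a run. Among their six children,
the middle four form a run. Its surviving entries are packed as
$[3,4]\,[8,9,10]$, and the four resulting leaves are packed into two nodes. The
lone survivor $8$ needs no special treatment.

\myparagraph{Theoretical Analysis.}
One theorem covers insertion, deletion, and construction from an empty tree.

\begin{theorem}\label{thm:main}
In the model of Sec.~\ref{sec:prelim}, Alg.~\ref{alg:update} applies a sorted
batch of $m$ insertions and deletions to a \bt{} with $n$ entries and returns a
\bt{}. It is deterministic, and in the worst case takes $O(Bm\log_B n)$ work,
$O(m\log_B n)$ I/Os, and $O(\log_B n\log(m+B))$ span.
\end{theorem}

The proof bounds the length of a call's output from both sides. The lower bound
rules out underflow, and the upper bound controls the cost.

\begin{lemma}\label{lem:guard}
The output $Y=\Update(X,E)$ is a forest holding the entries of $X$ with $E$
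applied. If $X$ is guarded, then $Y$ has the height of $X$ and $|Y|\ge B$.
\end{lemma}

\begin{proof}
We use induction on the height $h$ of $X$. For $h=0$, the claim holds because an
unhit entry is never deleted.

Let $h\ge1$. The keys of $E_R$ lie above all keys stored to the left of $R$ and
below all keys stored to its right, and distinct runs are separated by kept
items. By induction, $Y$ therefore consists of items that hold the correct
entries in order. It remains to check their heights and their number.

Suppose that some run $R$ has both end items hit. By (R2), $R=X$. Then $X$ is not
guarded, and $Y=\Pack(Y_R)$ is a forest, as required.

Otherwise, every run $R$ has an unhit end node. That node has at least $B$
children, all unhit by (R1), so $\ch(R)$ is guarded. By induction, $Y_R$ has
height $h-1$ and length at least $B$. Each run is thus replaced by at least one
node of height $h$, and $Y$ is a forest of height $h$.

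If $X$ is also guarded, assume by symmetry that its first $B$ items are unhit.
The first $B-1$ are unmarked, so they are kept. The $B$-th is either kept or lies
in a run, which yields at least one node. Hence $|Y|\ge B$.
\end{proof}

\begin{lemma}\label{lem:size}
Every call $Y=\Update(X,E)$ made by Alg.~\ref{alg:update} has $|E|\ge1$,
$|X|\le3b|E|$, and $|Y|\le5b|E|$.
\end{lemma}

\begin{proof}
The first two bounds hold for the initial call, where $|X|\le b$, and for all
other calls by (R3). We prove the third by induction on height. At height $0$,
$|Y|\le|X|+|E|$. At greater heights, $|Y_R|\le5b|E_R|$ gives
$|\Pack(Y_R)|\le\max(B,5|E_R|)\le2b|E_R|$. The slices $E_R$ partition $E$, so
$|Y|\le|X|+2b|E|\le5b|E|$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
By Lem.~\ref{lem:guard}, the initial call returns a forest with the correct
entries. Packing preserves this, so the result is a correct \bt{}.

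\emph{One call.} Consider a call with $e$ updates, excluding its recursive calls.
By Lem.~\ref{lem:size}, its input, its output, and the inputs and outputs of its
subcalls have total length $O(Be)$. At height $0$, the call is a merge and a
filter. At greater heights, merging $E$ with the leading keys of $X$ and taking
$O(1)$ prefix sums finds the hit items, the runs, and the slices $E_R$. The rest
is copying, at offsets given by prefix sums. The call reads at most $3e$ old
nodes, fills at most $5e$ new nodes, and concatenates at most $2e+1$ segments to
form its output. These are $O(e)$ contiguous pieces of total length $O(Be)$. So
the call takes $O(Be)$ work, $O(e)$ I/Os, and $O(\log(Be))=O(\log(m+B))$ span.

\emph{All calls.} The recursion has depth $O(\log_B n)$, and the calls at each
depth partition the $m$ updates. Summing over the depths gives the three bounds.

\emph{The new top levels.} The loop on line~\ref{line:grow} starts with at most
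$5bm$ items. Its first round creates at most $5m$ nodes, and each round divides
the length by at least $B$. It therefore creates $O(m)$ nodes on $O(\log_B m)$
levels. The lengths of these levels depend only on $|Y|$, and they determine the
positions of each new node's children. We compute the lengths first and then
build the nodes recursively from the top. Each node forks over its children and
stores the items they return. This takes $O(Bm)$ work, $O(m)$ I/Os, and
$O(\log B\cdot\log_B m)=O(\log(m+B))$ span.
\end{proof}

\subsection{Unsorted Batches}

To obtain Thms.~3.1 and~3.3 of~\cite{MGSX26}, take $b=4B-1$ and sort the batch
first. We use the deterministic algorithm of Cole and
Ramachandran~\cite[Thm.~1.1]{CR17}. With a tall cache, it sorts $m$ keys in
$O(m\log m)$ work, $O(\lceil m/B\rceil\log_M m)$ I/Os, and
$O(\log m\log\log m)$ span.

\begin{corollary}\label{cor:unsorted}
In the model of Sec.~\ref{sec:prelim}, consider an unsorted batch and a \bt{}
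with $n$ entries. The following bounds are deterministic and worst-case.
\begin{enumerate}
\item[(a)] Deleting $m$ of the entries takes $O(Bm\log_B n)$ work,
$O(m\log_B n)$ I/Os, and $O(\log n\log(m+B))$ span, including the sort.
\item[(b)] Inserting $m$ entries takes $O(Bm\log_B(m+n))$ work and
$O(m\log_B(m+n))$ I/Os, including the sort. The span after the sort is
$O(\log n\log(m+B))$, and this bound includes the sort if $n\ge\log m$.
\end{enumerate}
With random bits and test-and-set, the three bounds in (b) include the sort for
all $n$ and $m$. The work and I/O bounds then hold in expectation, and the span
bound holds with high probability in $m$.
\end{corollary}

\begin{proof}
The sort takes $O(Bm\log_B m)$ work and $O(m\log_B m)$ I/Os. If $n\ge\log m$, its
span is $O(\log m\log n)$. Add these costs to those of Thm.~\ref{thm:main},
noting that $m\le n$ in (a). For the last statement, use the sort of
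Lem.~\ref{lem:sort} instead.
\end{proof}

The condition $n\ge\log m$ concerns sorting alone. For $n=1$ and constant $B$,
the insertion bounds with the sort included amount to sorting in $O(m\log m)$
work and $O(\log m)$ span. We know of no deterministic algorithm that achieves
this with binary forking; see the discussion in~\cite{BFGS20}.

\section{Related Work}\label{sec:related}

\myparagraph{Parallel \bt{}s.}
The closest work is the PaB-tree~\cite{MGSX26}. Leading keys, the uniform
treatment of entries and subtrees, and even regrouping all come from that paper,
and our forests play the part of its heavy nodes. The earlier PALM
tree~\cite{PALM11} also handles underflow by reinsertion. Paul, Vishkin, and
Wagener~\cite{PVW83} update 2-3 trees by pipelining waves of repairs on a
synchronous PRAM, and Higham and Schenk~\cite{HS94} treat B-trees in that model.

A second line of work splits the tree, updates the pieces, and joins them.
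Akhremtsev and Sanders~\cite{AS16} do this for $(a,b)$-trees and Lim~\cite{Lim19}
for 2-3 trees. Both obtain optimal work and logarithmic parallel time for sorted
batches in their respective models. Goodrich, Gu, Kitagawa, and
Sun~\cite{GGKS25} develop multiway split and join for B-trees, and compute unions
and differences of trees of sizes $m\le n$ in $O(m\log_B(n/m))$ I/Os. That I/O
bound is sharper than ours for large batches. Their join attaches short trees to
a tall neighbor, much as our survivors end up beside an unhit neighbor. Because
we open the neighbor in advance, we never have to combine trees of different
heights.

\myparagraph{Sequential Deletion.}
Preparing for rebalancing during the descent is an old idea, found in the
top-down algorithms of Guibas and Sedgewick~\cite{GS78}. Range deletion in
EXODUS~\cite{CDRS86} merges or reshuffles endangered nodes with their neighbors.
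Padding a run is in the same spirit, but it inspects no node sizes. Sen and
Tarjan~\cite{ST14} simplify deletion by not rebalancing at all, at the price of
the lower bound on node size.

\section{Conclusion}

The batch-update bounds for \bt{}s follow from one invariant: a forest with $B$
unhit items at one end keeps its height and at least $B$ items. Opening the
neighbors of hit nodes passes this invariant down the recursion, so deletion
needs nothing beyond the regrouping already used for insertion. The algorithm
opens up to three nodes per update and level instead of one. How this compares
in practice with the cost of reinsertion remains to be measured.

\appendix

\section{Sorting for Very Small Trees}\label{app:sort}

This appendix is needed only to count the span of the sort when $n<\log m$. We
use two results of Blelloch, Fineman, Gu, and Sun~\cite[Sec.~4]{BFGS20}, which
assume random bits and test-and-set. First, $N$ keys can be sorted in
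$O(N\log N)$ expected work. Second, $N$ records can be \emph{semisorted}, that
is, arranged so that equal labels are contiguous, in $O(N)$ expected work. For
every $c\ge1$, both algorithms have span $O(c\log N)$ with probability at least
$1-N^{-c}$. One round of ordinary sample sort adds the I/O bound that we need.

\begin{lemma}\label{lem:sort}
With random bits and test-and-set, $m$ distinct keys can be sorted in
$O(Bm\log_B m)$ expected work, $O(m\log_B m)$ expected I/Os, and $O(\log(m+B))$
span with high probability in $m$.
\end{lemma}

\begin{proof}
Let $s=\lceil\log B\rceil$. Make each key a pivot independently with probability
$1/s$, and sort the $k$ pivots. The expected work is
$O(m+(m/s)\log m)=O(m\log_B m)$, which also bounds the expected I/O cost. For
$k\ge2$, applying the span guarantee with $c\log m/\log k$ in place of $c$ gives
span $O(c\log m)$ with probability at least $1-m^{-c}$.

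Build a \bt{} on the pivots by Thm.~\ref{thm:main}, with their ranks as values.
Label every key with the rank of the largest pivot not exceeding it, or with $0$
if there is none. With binary search inside nodes, this takes $O(\log(m+B))$
steps and $O(\log_B m)$ I/Os per key. Semisort the keys by label, so that each
bucket is contiguous. Write the bucket sizes into an array indexed by label, and
take prefix sums to obtain the output offset of each bucket. The semisort and
the offsets take $O(m)$ expected work, and $O(\log m)$ span with high
probability.

Finally, each key counts the smaller keys in its bucket by a parallel sum, adds
the bucket's offset, and writes itself to that position. In sorted order, the
distance from a key to the nearest pivot on either side is dominated by a
geometric variable of mean $s$. Its bucket therefore has expected size $O(s)$.
This step takes $O(ms)$ expected work, $O(m(1+s/B))=O(m)$ expected I/Os, and
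$O(\log m)$ span. Adding the steps proves the lemma.
\end{proof}

\end{document}
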